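# Downlink Compression Provably Accelerates Top$_K$ Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed top$_K$ SGD sparsifies the messages that workers send to the server (uplink), and it may also sparsify the reply (downlink). Zou, De Sterck and Liu suggested that the second compression can improve convergence, based on measured constants in two upper bounds. We prove that it does, by a factor that grows with the dimension $d$, provided the server periodically clears its error term.

Consider making every partial derivative of a smooth non-convex function at most $\varepsilon$. Unidirectional top$_K$ SGD with its best constant learning rate pays $\Theta(d/(K\varepsilon^3))$ rounds for compression. With the same workers and a sparsifying server, the cost is $O(\min\{\sqrt d/\varepsilon^{3},1/\varepsilon^{6}\}/K)$. If the workers also clear their errors, it is $O(1/(K\varepsilon^4))$. In high dimension, no zero-respecting server improves either bound, even with an unlimited downlink. The separation extends to function values on convex problems with an $\ell_1$-bounded solution. It also extends to EF21, where $K=\sqrt d$ uplink coordinates and one downlink coordinate per round give the rate of uncompressed gradient descent in the maximum norm.

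## 1 Introduction

In data-parallel training, $N$ workers and a server solve
$$
\min_{w\in\mathbb R^d}F(w)\triangleq\sum_{q=1}^N p_qF^q(w),\qquad p_q\ge0,\quad\sum_q p_q=1,
$$
where worker $q$ can sample a stochastic gradient $g^q(w,\xi)$ of $F^q$. Exchanging $d$ numbers per round is expensive. In top$_K$ SGD, each worker sends only its $K$ largest entries and carries the rest over to the next round.

The server can sparsify its reply in the same way. This discards information, so it is normally analyzed as a further source of error. Zou, De Sterck and Liu (2022) argued that it can instead remove harmful entries, which arise when contributions that should cancel are sent at different times. Their two convergence bounds have the same rate. They differ in a constant that is defined by an assumption on the trajectory and estimated experimentally. This leaves open whether downlink compression can lower the worst-case number of rounds.

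We show that it can, and we determine by how much. The error held by top$_K$ workers can be large in the Euclidean norm, but it is always small in the maximum norm. A server that forwards everything exposes the model to the Euclidean norm of this error. A server that forwards $s$ coordinates and discards the rest exposes it to only $\sqrt s$ times the maximum norm.

We measure stationarity by
$$
\|x\|_{(s)}\triangleq\|\mathrm{Top}_s(x)\|_2 ,
$$
which is $\|x\|_\infty$ for $s=1$ and $\|x\|_2$ for $s=d$. The gain occurs for $s\ll d$. A method that touches $o(d)$ coordinates cannot in general reduce the Euclidean norm of a dense gradient, so a dimension-free result must either weaken the norm or assume a compressible solution. We treat both options.

**Related work.** Top$_K$ sparsification (Aji and Heafield, 2017) was analyzed by Alistarh et al. (2018) under a trajectory assumption, which Zou et al. adapt. Analyses based on contraction need no such assumption. They give a compression cost of order $d/(K\varepsilon^3)$ rounds (Stich and Karimireddy, 2020; Koloskova et al., 2020), or $d/(K\varepsilon^2)$ for EF21 (Richtárik et al., 2021). The inverse contraction factor is unavoidable for general contractive compressors (Huang et al., 2022). Better bounds are known for sparse local functions (Richtárik et al., 2023) and for the buffer of a compressed-momentum recursion (Moayedikia, 2026).

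Bidirectional compression was studied by Sattler et al. (2019), Tang et al. (2019) and Zheng et al. (2019). In later bounds the costs of the two directions either multiply (Fatkhullin et al., 2025) or add (Gruntkowska et al., 2023; Condat et al., 2026). We know of no earlier proof that compressing the downlink lowers the order of the worst-case round complexity of top$_K$ SGD.

Several of our ingredients have precedents.

- A sparsifying server acts like the Gauss–Southwell rule (Nutini et al., 2015), and hard thresholding is known to feel noise through its maximum norm (Jain et al., 2014).
- FetchSGD (Rothchild et al., 2020) decodes random sketches by top$_k$ and forgets old error. Its analysis assumes that the gradients have heavy coordinates.
- Acharya et al. (2019) obtain sublinear communication for convex learning by random sparsification.
- Gruntkowska et al. (2025) combine EF21 with non-Euclidean steepest descent. Their dual-norm contraction condition fails for top$_K$ in the maximum norm.
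- Lemma 3.3 is a Euclidean version of the averaging argument for greedy cup games (Dietz and Sleator, 1987; Adler et al., 2003).

**Contributions.**

- **A dimension-free bound for bidirectional top$_K$ SGD.** It holds for every $K\ge1$ and for heterogeneous data, with no trajectory or sparsity assumption (Theorem 3.1).
- **A tight separation.** Without downlink compression, the compression cost is larger by a factor of order at least $\sqrt{d/s}$ (Theorem 4.1). The sparsifying server is optimal among zero-respecting servers (Theorem 4.2).
- **Function values and EF21.** The separation holds for the optimality gap of convex problems (Theorem 5.1). For EF21, a top$_s$ downlink replaces the factor $d/K$ by $1+\sqrt{sd}/K$ in the norm $\|\cdot\|_{(s)}$ (Theorem 5.2).

## 2 Bidirectional Top$_K$ SGD with Clearing

The operator $\mathrm{Top}_k$ keeps $k$ entries of largest magnitude and sets the others to zero. Ties go to the smaller index, a convention used only in Theorem 4.1, its variants and the appendix. We write $x(i)$ for entry $i$ of a vector $x$, and $\mathbf 1_I$ for the indicator vector of a set $I$.

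In round $t=1,\dots,T$, worker $q$ computes
$$
a_t^q=e_{t-1}^q+\alpha g^q(w_{t-1},\xi_t^q),\qquad u_t^q=\mathrm{Top}_K(a_t^q),\qquad e_t^q=a_t^q-u_t^q \tag{1}
$$
and sends $u_t^q$. Here $e_0^q=0$ and $1\le K\le d$.

We allow the workers to reset $e^q$ to zero after every $H$-th round. Standard top$_K$ SGD has $H=\infty$. The rounds between consecutive resets form a *run*, and the position of a round in its run is its *age*. A bar denotes the weighted average over workers, as in $\bar u_t=\sum_qp_qu_t^q$.

> **Algorithm 1: Unidirectional top$_K$ SGD.** In round $t$:
> 1. The workers perform (1).
> 2. The server broadcasts $\bar u_t$, and $w_t=w_{t-1}-\bar u_t$.

The bidirectional algorithm groups the rounds into *blocks* of length $B$ and broadcasts $s$ coordinates per block, where $1\le s\le d$. The $j$-th round of a block has budget
$$
k_j=\lfloor js/B\rfloor-\lfloor (j-1)s/B\rfloor ,
$$
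which may be zero. We take $T$, and $H$ if it is finite, to be multiples of $B$.

> **Algorithm 2: Bidirectional top$_K$ SGD with clearing.** Set $\delta_0=0$. In round $t$, the $j$-th of its block:
> 1. The workers perform (1).
> 2. The server forms $b_t=\delta_{t-1}+\bar u_t$, $\;v_t=\mathrm{Top}_{k_j}(b_t)$ and $\delta_t=b_t-v_t$.
> 3. The server broadcasts $v_t$, and $w_t=w_{t-1}-v_t$.
> 4. If $j=B$, the server resets $\delta_t$ to zero.

For $s=kB$, steps 1–3 are the algorithm of Zou et al. with downlink budget $k$. If also $H=B$, then Algorithm 2 is their algorithm restarted from the current model every $B$ rounds. Our proof uses step 4, and we make no claim about a server that never clears.

## 3 Convergence Analysis of Bidirectional Top$_K$ SGD

### 3.1 Analytic Assumptions

**Assumption 3.1 (Initial gap).** $F(w_0)-F^*\le\Delta$, where $F^*=\inf F$.

**Assumption 3.2 (Smoothness).** $\|\nabla F(w)-\nabla F(w')\|_2\le L\|w-w'\|_2$ for all $w,w'$.

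**Assumption 3.3 (Moments).** The samples of each round are independent of the past. For every $w$, the average $\bar g=\sum_qp_qg^q(w,\xi^q)$ and the local gradients satisfy
$$
\mathbb E\,\bar g=\nabla F(w),\qquad \mathbb E\|\bar g-\nabla F(w)\|_2^2\le\frac{\sigma^2}{N},\qquad \sum_qp_q\,\mathbb E\|g^q(w,\xi^q)\|_2^2\le G^2 .
$$

The letters $C$ and $c$ denote positive absolute constants, which may change between statements. For a target accuracy $\varepsilon$, set
$$
\kappa=\lceil d/K\rceil,\qquad h=\min\{H,T,\kappa\},\qquad M=\frac{L\Delta}{\varepsilon^2},\qquad Q=\frac{L\Delta G}{\varepsilon^3}.
$$

### 3.2 Convergence Bound

**Theorem 3.1.** *Under Assumptions 3.1–3.3, Algorithm 2 with $\alpha=1/(1000LB)$ satisfies*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|_{(s)}^2\le C\left(\frac{L\Delta B}{T}+\frac{\sigma^2}{NB}+\frac{G^2sh}{KB^2}\right). \tag{2}
$$

**Corollary 3.2.** *Let $\varepsilon^2\le L\Delta$. Put $X=Q$ if $H=\infty$, and $X=G/\varepsilon$ if $H=B$. For a suitable $B$, the left side of (2) is at most $\varepsilon^2$ with*
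$$
T\le C\left(M+\frac{M\sigma^2}{N\varepsilon^2}+\frac QK\min\{\sqrt{sd},\,sX\}\right). \tag{3}
$$
*The server broadcasts $O(sM)$ coordinates in total.*

**Remark.** The first two terms of (3) are those of uncompressed SGD. The last is the compression cost, and it stays bounded as $d\to\infty$. With a constant downlink budget $k$ and $H=B$, the last term of (2) is at most $G^2k/K$. Thus the bound on the error caused by the uplink decreases as the downlink is compressed further.

### 3.3 Proof

We first bound the workers' errors in the maximum norm. We then show that each block decreases $F$ as a greedy step on $s$ coordinates would, up to an error controlled by that bound.

**Lemma 3.3.** *Let $e_0=0$ and $e_t=(e_{t-1}+x_t)-\mathrm{Top}_K(e_{t-1}+x_t)$ for arbitrary $x_t\in\mathbb R^d$. There are numbers $\gamma_j\ge0$, depending only on $d$ and $K$, such that*
$$
\|e_t\|_\infty\le\sum_{j=1}^t\gamma_j\|x_{t-j+1}\|_2,\qquad
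\sum_{j=1}^t\gamma_j\le4\sqrt{\frac{\min\{t,\kappa\}}K},\qquad
\sum_{j=1}^t\gamma_j^2\le\frac{2+\ln\min\{t,\kappa\}}K .
$$

*Proof.* Let $\psi_m(x)$ be the root mean square of the $m$ largest magnitudes in $x$, padded with zeros if $m>d$. This is a norm, and $\psi_m(x)\le\|x\|_2/\sqrt m$. Removing the $K$ largest of $m+K$ magnitudes cannot increase their root mean square. Hence
$$
\psi_m(e_t)\le\psi_{m+K}(e_{t-1}+x_t)\le\psi_{m+K}(e_{t-1})+\frac{\|x_t\|_2}{\sqrt{m+K}} .
$$
Start at $m=1$ and iterate $l=\min\{t,\kappa\}$ times to get
$$
\|e_t\|_\infty\le\sum_{j=1}^l\frac{\|x_{t-j+1}\|_2}{\sqrt{jK}}+\frac{\|e_{t-l}\|_2}{\sqrt{lK}} .
$$
The last term vanishes if $t\le\kappa$. Otherwise, expand it using the contraction $\|e_i\|_2\le\sqrt{1-1/\kappa}\,(\|e_{i-1}\|_2+\|x_i\|_2)$. This proves the first claim with
$$
\gamma_j=(jK)^{-1/2}\quad(j\le\kappa),\qquad \gamma_j=(\kappa K)^{-1/2}(1-1/\kappa)^{(j-\kappa)/2}\quad(j>\kappa).
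$$
The terms with $j\le l$ contribute at most $2\sqrt{l/K}$ and $(1+\ln l)/K$ to the two sums. The terms with $j>\kappa$ contribute at most $2\sqrt{\kappa/K}$ and $1/K$. ∎

Apply the lemma to each worker within a run. Minkowski's and Jensen's inequalities and Assumption 3.3 give, for every $t\le T$,
$$
\mathbb E\|\bar e_t\|_\infty^2\le16\alpha^2G^2h/K . \tag{4}
$$

**Lemma 3.4.** *Consider one block, with its iterates renumbered $w_0,\dots,w_B$. Let $\eta=\alpha B=1/(1000L)$ and $\Gamma=\|\nabla F(w_0)\|_{(s)}$. There is a random variable $W\ge0$ such that*
$$
F(w_B)\le F(w_0)-\frac{\eta\Gamma^2}{300}+\frac{1056\,W^2}{\eta},\qquad
\max_{j\le B}\|\nabla F(w_j)\|_{(s)}\le2\Gamma+\frac W\eta, \tag{5}
$$
$$
\mathbb E W^2\le C\eta^2\left(\frac{\sigma^2}{NB}+\frac{G^2sh}{KB^2}\right). \tag{6}
$$

*Proof.* Write $g=\nabla F(w_0)$ and $\lambda=\eta L=10^{-3}$. Let $y_j=\sum_{l\le j}\bar u_l$ be the total received by the server, and let $V_j=w_0-w_j$ be the total broadcast. Put $V^*=\max_j\|V_j\|_2$.

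Let $S_j$ be the set of $k_j$ indices selected in round $j$. Let $\ell_j(i)$ be the last round $l\le j$ with $i\in S_l$, or $0$ if there is none. The server's error is zero at the start of the block, so
$$
b_j=y_j-V_{j-1},\qquad V_j(i)=y_{\ell_j(i)}(i).
$$

*Step 1: the error terms.* Telescoping (1) gives $y_j=j\alpha g+x_j$, where $x_j=m_j+r_j+z_j$ and
$$
m_j=\alpha\sum_{l\le j}\big(\bar g_l-\nabla F(w_{l-1})\big),\qquad
r_j=\alpha\sum_{l\le j}\big(\nabla F(w_{l-1})-g\big),\qquad z_j=\bar e_0-\bar e_j .
$$
Here $\bar g_l$ is the averaged stochastic gradient of round $l$, and $\bar e_B$ is taken before any reset. For any sequence of vectors $(x_j)$, define the seminorm
$$
[x]^2=\sum_{j=1}^B\sum_{i\in S_j}\big(x_j(i)-x_{\ell_{j-1}(i)}(i)\big)^2 .
$$
In particular, $[y]^2=\sum_j\|v_j\|_2^2$. Set $m^*(i)=\max_j|m_j(i)|$ and
$$
Z^2=\sum_jk_j\|z_j\|_\infty^2,\qquad W=\|m^*\|_2+[m]+3Z,\qquad A=W+\lambda V^* .
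$$

By (4), $\mathbb EZ^2\le64s\alpha^2G^2h/K$. Doob's inequality in each coordinate gives $\mathbb E\|m^*\|_2^2\le4\alpha^2B\sigma^2/N$.

To bound $[m]$, let $\mu_j(i)=m_j(i)-m_{\ell_j(i)}(i)$. Round $j$ contributes exactly
$$
\|\mu_{j-1}+m_j-m_{j-1}\|_2^2-\|\mu_j\|_2^2
$$
to $[m]^2$. The vector $\mu_{j-1}$ is determined before round $j$, so the cross term has mean zero. Telescoping gives $\mathbb E[m]^2\le\alpha^2B\sigma^2/N$. This proves (6).

*Step 2: the movement in a block.* The vector of coordinatewise total variations of $(r_j)$ has Euclidean norm at most $\alpha BLV^*=\lambda V^*$. This bounds both $[r]$ and the norm of the coordinatewise maximum of $|r_j|$. Also $[z]\le2Z$, because $z_0=0$ and each selection of an index is the predecessor of at most one other.

Let $Y_j(i)=x_{\ell_j(i)}(i)$. At most $s$ indices are selected in the block, so $Y_j$ is $s$-sparse, and
$$
\|Y_j\|_2\le\|m^*\|_2+\lambda V^*+Z\le A .
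$$
From $V_j(i)=\alpha\ell_j(i)g(i)+Y_j(i)$ we obtain
$$
V^*\le\eta\Gamma+A,\qquad\text{and hence}\qquad A\le2W+2\lambda\eta\Gamma . \tag{7}
$$
Since $\|\nabla F(w_j)\|_{(s)}\le\Gamma+LV^*$, the second inequality of (5) follows.

Define $P=\frac1B\sum_i\ell_B(i)g(i)^2$. The gaps between the selections of index $i$, counted from round $0$, sum to $\ell_B(i)\le B$. The sequence $(j\alpha g)$ therefore has seminorm at most $\eta\sqrt P$. Consequently
$$
\langle g,V_B\rangle\ge\eta P-\Gamma A,\qquad [y]+Z\le\eta\sqrt P+A . \tag{8}
$$

*Step 3: greedy selection makes $P$ large.* Let $I$ index the $s$ largest magnitudes in $g$, and let $J=\{i\in I:\ell_B(i)\le B/4\}$. Then $\|g|_{I\setminus J}\|_2\le2\sqrt P$.

Fix a round $j>B/2$. No index $i\in J$ is selected in this round, and for such an index
$$
b_j(i)=\alpha\big(j-\ell_B(i)\big)g(i)+x_j(i)-Y_B(i).
$$
Since $j-\ell_B(i)\ge B/4$,
$$
\tfrac\eta4\|g|_J\|_2\le\|b_j|_J\|_2+2A+\sqrt s\,\|z_j\|_\infty . \tag{9}
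$$
Every selected entry is at least as large in magnitude as every entry indexed by $J$. Hence $\|v_j\|_2^2\ge(k_j/s)\|b_j|_J\|_2^2$.

Multiply (9) by $\sqrt{k_j/s}$ and take the Euclidean norm over $j>B/2$. Using $\sum_{j>B/2}k_j\ge s/2$, we get
$$
\tfrac\eta4\|g|_J\|_2\le\sqrt2\,([y]+Z)+2A .
$$
Together with (8) and $\Gamma\le\|g|_J\|_2+2\sqrt P$, this yields $\eta\Gamma\le8\eta\sqrt P+14A$. Squaring gives
$$
\eta P\ge\frac{\eta\Gamma^2}{128}-\frac{3.1A^2}\eta .
$$

*Step 4: descent.* Use smoothness, (7), (8) and $\Gamma A\le\eta\Gamma^2/512+128A^2/\eta$:
$$
F(w_B)-F(w_0)\le-\eta P+\Gamma A+L(\eta^2\Gamma^2+A^2)
\le-\Big(\frac3{512}-\lambda\Big)\eta\Gamma^2+\frac{132A^2}\eta .
$$
By (7), $A^2\le8W^2+8\lambda^2\eta^2\Gamma^2$. Finally, $3/512-\lambda-1056\lambda^2>1/300$. ∎

*Proof of Theorem 3.1.* Take expectations in the first inequality of (5) and sum over the $T/B$ blocks. The average of $\mathbb E\Gamma^2$ over blocks is at most $300\Delta B/(\eta T)+C\max\mathbb EW^2/\eta^2$, where the maximum is over blocks. The second inequality of (5) transfers this bound to all iterates, and (6) gives (2). ∎

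*Proof of Corollary 3.2.* Use $m=\lceil CM\rceil$ blocks. The first two terms of (2) are small enough once $B\ge C\sigma^2/(N\varepsilon^2)$. For the third term, any one of the following suffices:

- $B\ge CG\sqrt{sd}/(K\varepsilon)$, since $h\le2d/K$;
- $B\ge CmsG^2/(K\varepsilon^2)$, since $h\le mB$;
- $B\ge CsG^2/(K\varepsilon^2)$ when $H=B$, since then $h\le B$.

Take the least admissible integer $B\ge1$ and set $T=mB$. ∎

## 4 Lower Bounds

In this section $w_0=0$, the weights are $p_q=1/N$ with $4\mid N$, and all gradients are exact.

### 4.1 Unidirectional Top$_K$ SGD

**Theorem 4.1.** *Consider Algorithm 1 with any $H\le\infty$.*

*(a) Let $\min\{H,T\}\le d/(4K)$, $R>0$ and $0<\beta\le\min\{G/64,LR/4\}$. There is a convex problem satisfying Assumptions 3.1–3.3 with $\Delta=\beta R$, with a minimizer whose only nonzero entry has magnitude $R$, such that for every $\alpha>0$ and all $T/2\le t\le T$,*
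$$
\|\nabla F(w_t)\|_\infty\ge\beta,\qquad F(w_t)\ge F(w_0)\ge F^*+\beta R/2 .
$$

*(b) Let $d\ge8K$, $\varepsilon\le c\min\{G,\sqrt{L\Delta}\}$ and $T\le cQd/K$. For every $\alpha>0$ there is a convex problem satisfying Assumptions 3.1–3.3 on which*
$$
\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|_\infty^2>\varepsilon^2 .
$$

*Proof.* **The construction.** Fix an integer $1\le n\le d/(4K)$. Take disjoint sets $I_1,I_2\subset\{2,\dots,d\}$ of size $nK$, with $I_1$ preceding $I_2$. Let $\phi$ be the Huber function with $\phi(0)=0$ and $\phi'(r)=\max\{-\beta,\min\{\beta,Lr/2\}\}$. Define
$$
\omega=\mathbf 1_{\{1\}}+\frac{\mathbf 1_{I_2}}{\sqrt{nK}},\qquad F(w)=\phi(\langle\omega,w\rangle+R),\qquad \nu=\frac G{2\sqrt{nK}} .
$$
Since $\|\omega\|_2^2=2$, the function $F$ is convex and $L$-smooth. It is minimized at $-R\mathbf 1_{\{1\}}$, and $F(0)-F^*=\beta R-\beta^2/L$. Write $r_t=\langle\omega,w_t\rangle+R$. Whenever $|r_t|\ge2\beta/L$, we have $\|\nabla F(w_t)\|_\infty\ge\beta$.

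Divide the workers equally into four types, with gradients
$$
-\nu\mathbf 1_{I_1},\qquad-\nu\mathbf 1_{I_2},\qquad\nu\mathbf 1_{I_1\cup I_2},\qquad4\nabla F(w).
$$
These average to $\nabla F(w)$, and their mean squared norm is at most $G^2/4+8\beta^2\le G^2$.

Suppose a worker's gradient is constant, with entries of magnitude $\nu$ on $m$ groups of $K$ indices. Then it sends the groups cyclically, with magnitude $\alpha\nu\min\{j,m\}$ at age $j$.

Call the rounds of a run with ages $2ni+1,\dots,2ni+n$, for an integer $i\ge0$, a *window*. During a window, types 1 and 3 send only entries in $I_1$, which do not affect $r_t$. In the $l$-th round of a window, type 2 increases $r_t$ by at least
$$
\frac14\cdot\frac{\alpha\nu lK}{\sqrt{nK}}=\frac{\alpha Gl}{8n}. \tag{10}
$$

**Part (a).** Take $n=\min\{H,T\}$, so every round lies in a window. For $t\ge n/2$, the mean of $l$ over the first $t$ rounds is at least $n/4$. Type 2 therefore contributes at least $\alpha Gt/32$ to $r_t-r_0$.

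A type 4 worker transmits each gradient increment at most once. The sum of its first $t$ messages is thus bounded entrywise in magnitude by $4\alpha\beta t\,\omega$. Type 4 changes $r_t$ by at most $2\alpha\beta t\le\alpha Gt/32$. Hence $r_t\ge R$, which proves (a).

**Part (b).** Put $\beta=5\varepsilon$ and $R=\Delta/\beta$. For small $c$ these satisfy the conditions on $\beta$ in (a). If $\min\{H,T\}\le d/(4K)$, then (a) gives the claim.

If $\alpha T\beta^2\le\Delta/2$, give every worker the function $\phi(w(1)+R)$. Compression is then lossless, and $w_t(1)+R\ge R/2\ge2\beta/L$ for all $t\le T$. The claim follows again.

In the remaining case, use the construction with $n=\lfloor d/(4K)\rfloor\ge\max\{2,d/(6K)\}$. The gradients of a type 4 worker are supported on $nK+1\le2nK$ indices. By contraction, its error has Euclidean norm at most $4n\cdot4\sqrt2\,\alpha\beta$. Telescoping (1) then shows that type 4 changes $r_t$ by at most $18n\alpha\beta$ over any interval inside a window.

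In a complete window, pair position $l$ with position $l+\lceil n/2\rceil$, for $1\le l\le\lfloor n/2\rfloor$. By (10), the two values of $r_t$ in a pair differ by at least
$$
\frac{\alpha Gn}{64}-18n\alpha\beta\ge\frac{\alpha Gn}{128}\ge\frac{\Delta Gn}{256T\beta^2}\ge\frac{4\beta}L ,
$$
provided $c$ is small. So one member of each pair has $|r_t|\ge2\beta/L$. This accounts for at least a third of the window.

Complete windows cover at least a third of any run of length at least $n$, and such runs cover at least half of the $T$ rounds. The average squared maximum norm is therefore at least $\beta^2/18>\varepsilon^2$. ∎

**Remark.** For $H=\infty$, part (a) holds for every non-increasing sequence of positive learning rates. Let $A_t$ be the sum of the first $t$ rates. Type 2 contributes $\frac G{8n}\sum_{j\le t}A_j\ge GA_t/32$, because $A_j\ge jA_t/t$. Type 4 contributes at most $2\beta A_t$ in magnitude.

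### 4.2 Optimality of the Sparsifying Server

Call a server *zero-respecting* if $w_t$ is supported on coordinates in which some message of rounds $1,\dots,t$ was nonzero. Such a server may otherwise be arbitrary, with unlimited memory, randomness and downlink. The class includes Algorithms 1 and 2, server momentum, coordinatewise adaptive learning rates and thresholding.

**Theorem 4.2.** *Let $\varepsilon^2\le cL\Delta$, $L\Delta\le G^2$ and $d\ge2\max\{K,sM\}$. Let the workers follow (1) with any $\alpha>0$ and any $H$. Put $X=Q$ if $H=\infty$, and $X=G/\varepsilon$ otherwise. If*
$$
T\le c\left(M+\frac QK\min\{\sqrt{sd},\,sX\}\right),
$$
*then there is a problem satisfying Assumptions 3.1–3.3 on which every zero-respecting server has $\|\nabla F(w_t)\|_{(s)}>\varepsilon$ for all $t\le T$.*

We use the chain function of Carmon et al. (2020), with the constants of Arjevani et al. (2023, Lemma 2).

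**Lemma 4.3.** *For each $m\ge1$ there is a $152$-smooth function $f:\mathbb R^m\to\mathbb R$ with $f(0)-\inf f\le12m$ and $\|\nabla f\|_\infty\le23$, such that:*

- *if $x(i)=0$ for all $i>j$, then $\partial_if(x)=0$ for all $i>j+1$;*
- *if $x(m)=0$, then $\|\nabla f(x)\|_\infty>1$.*

*Proof of Theorem 4.2.* Let $m=\lfloor M/1824\rfloor\ge M/3648$. Choose $m$ disjoint sets of $s$ coordinates, called *links*. Let $U$ be the matrix whose $i$-th row is the indicator of link $i$ divided by $\sqrt s$, and set
$$
F(w)=\frac{152\varepsilon^2}L\,f\Big(\frac{L\,Uw}{152\varepsilon}\Big).
$$
Then $F$ satisfies Assumptions 3.1 and 3.2. Its partial derivatives have magnitude at most $23\varepsilon/\sqrt s$, and $\|\nabla F\|_2^2\le529m\varepsilon^2\le G^2/2$. Moreover, $\|\nabla F(w)\|_{(s)}>\varepsilon$ whenever $w$ vanishes on link $m$.

We now add linear terms that cancel in $F$ but occupy the uplink. Let $D=\min\{H,T\}$, $n=\min\{D,\lfloor d/(2K)\rfloor\}$ and $\nu=G/(2\sqrt{nK})$. Choose $n$ disjoint groups of $K$ coordinates outside the links. Let $\zeta$ equal $\nu(n/i)^{1/4}$ on group $i$ and zero elsewhere, so that $\|\zeta\|_2^2\le2nK\nu^2=G^2/2$. Give half of the workers $F+\langle\zeta,\cdot\rangle$ and the other half $F-\langle\zeta,\cdot\rangle$. Assumption 3.3 holds because $\zeta$ and $\nabla F$ have disjoint supports.

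*The threshold for sending a link.* Consider a round of age $j$, and put $j'=\min\{j,n\}$. In the preceding $j'-1$ rounds, a worker selected at most $K(j'-1)$ of the $Kj'$ coordinates in the first $j'$ groups. So at least $K$ of these coordinates of $a_t^q$ have magnitude at least
$$
\alpha j'\nu(n/j')^{1/4}=\frac{\alpha\nu}{\pi(j)},\qquad\text{where }\ \pi(j)=n^{-1/4}\min\{j,n\}^{-3/4}.
$$
A link coordinate can be selected only if its magnitude is also at least this large.

*The time spent on each link.* Let $t_0=0$. Let $t_i$ be the first round in which some message is nonzero on a link numbered $i$ or higher. It suffices to show that $t_m\le T$ is impossible, so suppose that it holds.

By Lemma 4.3 and the zero-respecting property, all gradients vanish on links $i,\dots,m$ through round $t_{i-1}$. Hence $t_i>t_{i-1}$, and $T\ge m$.

Let $E_i$ consist of the rounds in $(t_{i-1},t_i]$ that belong to the same run as $t_i$. The entry that defines $t_i$ has magnitude at most $23\alpha\varepsilon|E_i|/\sqrt s$. Compare this with the threshold. Since $\pi$ is non-increasing,
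$$
\sum_{t\in E_i}\pi(\text{age of }t)\ge\theta\triangleq\frac{\nu\sqrt s}{23\varepsilon}=\frac G{46\varepsilon}\sqrt{\frac s{nK}} .
$$
The sum of $\pi$ over one run is at most $4+(D-n)/n\le4D/n$. There are at most $2T/D$ runs, and the sets $E_i$ are disjoint. Therefore
$$
\theta\le\frac{4D}n,\qquad T\ge\frac{m\theta n}8\ge c_1Q\sqrt{\frac{sn}K} \tag{11}
$$
for an absolute constant $c_1>0$.

If $n=\lfloor d/(2K)\rfloor$, then $n\ge d/(4K)$, and (11) gives $T\ge c_1Q\sqrt{sd}/(2K)$.

Otherwise $n=D$. The first inequality of (11) then gives $\sqrt n\ge G\sqrt{s/K}/(184\varepsilon)$, and the second gives $T\ge c_1QsG/(184K\varepsilon)$. If also $H=\infty$, then $n=T$, and (11) gives $T\ge c_1^2sQ^2/K$.

Together with $T\ge m$, each case contradicts the assumed bound on $T$ when $c$ is small. ∎

### 4.3 Communication Saved

For Algorithm 1 with $H=\infty$ and $\alpha\le c/L$, the usual error-corrected sequence argument (Stich and Karimireddy, 2020; Koloskova et al., 2020) bounds the average of $\mathbb E\|\nabla F(w_t)\|_2^2$ by
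$$
C\left(\frac{\Delta}{\alpha T}+\frac{\alpha L\sigma^2}N+\Big(\frac{\alpha LGd}K\Big)^2\right).
$$
So Theorem 4.1(b) is tight, for every $s$. With exact gradients, in the common parameter range of Theorems 4.1(b) and 4.2, we obtain the following worst-case complexities.

| Method | Rounds to reach accuracy $\varepsilon$ in $\lVert\cdot\rVert_{(s)}$ |
|---|---|
| Algorithm 1, best $\alpha$ and $H$ | $\Theta(Qd/K)$ |
| Algorithm 2, $H=\infty$ | $\Theta\big(M+(Q/K)\min\{\sqrt{sd},\,sQ\}\big)$ |
| Algorithm 2, $H=B$ | $\Theta\big(M+(Q/K)\min\{\sqrt{sd},\,sG/\varepsilon\}\big)$ |

Each worker sends $K$ coordinates per round in all three rows. Compressing the downlink therefore reduces the total *uplink* traffic by the same factor as the number of rounds. The first row also shows that resetting the workers gives no such gain by itself.

## 5 Function Values and EF21

### 5.1 Convex Problems

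For convex problems we add weight decay, which needs no communication. The argument is that of relaxed greedy approximation (Zhang, 2003).

**Theorem 5.1.** *Let $F$ be convex with a minimizer $w^*$ satisfying $\|w^*\|_1\le R$, and let Assumptions 3.2 and 3.3 hold. Run Algorithm 2 with $s=1$, $H=B$ and $\alpha=1/(1000LB)$. Before block $i$, multiply the model by $(i-1)/(i+1)$. After $m$ blocks,*
$$
\mathbb EF(w_{mB})-F^*\le C\left(\frac{LR^2}m+\frac m{LB}\Big(\frac{\sigma^2}N+\frac{G^2}K\Big)\right).
$$
*In particular, an expected gap of $\varepsilon\le LR^2$ is reached in*
$$
O\left(\frac{LR^2}\varepsilon+\frac{LR^4}{\varepsilon^3}\Big(\frac{\sigma^2}N+\frac{G^2}K\Big)\right)
$$
*rounds, in every dimension.*

*Proof.* Let $\theta=2/(i+1)$, so block $i$ starts from $y=(1-\theta)w_{(i-1)B}$. Put $\Gamma=\|\nabla F(y)\|_\infty$. By convexity,
$$
F(y)\le F(y+\theta w^*)-\theta\langle\nabla F(y),w^*\rangle\le(1-\theta)F(w_{(i-1)B})+\theta F^*+\theta R\Gamma .
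$$
Apply Lemma 3.4 from $y$, and use $\theta R\Gamma-\eta\Gamma^2/300\le75\theta^2R^2/\eta$. The expected gap $\Delta_i$ after block $i$ satisfies
$$
\Delta_i\le(1-\theta)\Delta_{i-1}+\frac{75\theta^2R^2}\eta+\chi,\qquad \chi=\frac{C\eta}B\Big(\frac{\sigma^2}N+\frac{G^2}K\Big).
$$
Multiplying by $i(i+1)$ and summing gives $\Delta_m\le300R^2/(\eta m)+m\chi$. For the last claim, take $m=\lceil CLR^2/\varepsilon\rceil$ and the least $B$ with $m\chi\le\varepsilon/2$. ∎

On the same class, Theorem 4.1(a) shows that Algorithm 1 can retain a gap of order $\min\{GR,LR^2\}$ for $d/(4K)$ rounds. Giving it the same resets and weight decay does not help. In that proof each complete run increases $\langle\omega,w\rangle$, and weight decay between runs preserves $\langle\omega,w\rangle\ge0$.

### 5.2 EF21 Workers

In EF21, worker $q$ maintains an estimate $\hat g^q$ of its exact gradient. We add a top$_s$ downlink:
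$$
\hat g_t^q=\hat g_{t-1}^q+\mathrm{Top}_K\big(\nabla F^q(w_{t-1})-\hat g_{t-1}^q\big),\qquad
v_t=\mathrm{Top}_s\Big(\sum_qp_q\hat g_t^q\Big),\qquad w_t=w_{t-1}-\alpha v_t . \tag{12}
$$
The estimates are set to zero at the start of each run, so no dense message is needed. Taking $s=d$ and $H=\infty$ gives EF21.

**Theorem 5.2.** *Let Assumption 3.1 hold, and suppose that $\sum_qp_q\|\nabla F^q(w)-\nabla F^q(w')\|_2\le L\|w-w'\|_2$ for all $w,w'$. Let $G$ bound $\sum_qp_q\|\nabla F^q\|_2$ at the starting point of each run, and let $m$ be the number of runs. With $1/\alpha=L(2+16\sqrt{sh/K})$, iteration (12) satisfies*
$$
\frac1T\sum_{t=0}^{T-1}\|\nabla F(w_t)\|_{(s)}^2\le\frac{15}T\left(L\Delta\Big(2+16\sqrt{\frac{sh}K}\Big)+\frac{msG^2(2+\ln h)}K\right).
$$

*Proof.* Within a run, $e_t^q=\nabla F^q(w_{t-1})-\hat g_t^q$ follows the recursion of Lemma 3.3. The first input is a gradient, and later inputs are differences of consecutive gradients. So in a round $t$ of age $j$,
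$$
\|\bar e_t\|_\infty\le\gamma_jG+\alpha L\sum_{l=1}^{j-1}\gamma_l\|v_{t-l}\|_2 .
$$
Define
$$
S^2=\sum_t\|v_t\|_2^2,\qquad E^2=s\sum_t\|\bar e_t\|_\infty^2,\qquad Y^2=\frac{msG^2(2+\ln h)}K .
$$
Young's convolution inequality gives $E\le Y+4\alpha L\sqrt{sh/K}\,S\le Y+S/4$.

Since $v_t$ is the top$_s$ part of $\nabla F(w_{t-1})-\bar e_t$,
$$
\langle\nabla F(w_{t-1}),v_t\rangle\ge\|v_t\|_2^2-\sqrt s\,\|\bar e_t\|_\infty\|v_t\|_2 .
$$
Sum the smoothness inequality over $t$ and use $\alpha L\le1/2$:
$$
\Delta/\alpha\ge S^2-ES-S^2/4\ge S^2/2-YS\ge S^2/4-Y^2 .
$$
Finally, $\|\nabla F(w_{t-1})\|_{(s)}\le\|v_t\|_2+\sqrt s\|\bar e_t\|_\infty$. The sum of the squared norms is therefore at most $(5S/4+Y)^2\le15(\Delta/\alpha+Y^2)$. ∎

For $H=\infty$, the constant $G$ concerns only the initial point, and the number of rounds is
$$
O\left(M\Big(1+\frac{\sqrt{sd}}K\Big)+\frac{sG^2\ln(2d/K)}{K\varepsilon^2}\right).
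$$
With $s=1$ and $K=\lceil\sqrt d\rceil$, the first term is the $O(M)$ of uncompressed gradient descent. The known Euclidean analyses give $Md/K$ for EF21 and $Md^2/(Ks)$ for its bidirectional version (Fatkhullin et al., 2025).

Here too the gain comes from the downlink. Theorem 4.1(a) holds for (12) with $s=d$, on the same instance. At age $l\le n$, the estimates of types 1 and 3 are supported on $I_1$, and the estimate of type 2 equals $-\nu$ on $lK$ coordinates of $I_2$. This gives (10). Each entry of a type 4 estimate is zero or an entry of a past gradient, so type 4 again changes $r_t$ by at most $2\alpha\beta$ per round.

## 6 Conclusion

Downlink sparsification with periodic clearing lowers the worst-case round complexity of top$_K$ SGD. In the maximum norm, the dependence on the dimension falls from $d$ to at most $\sqrt d$, and it disappears when $d$ is large. The resulting bounds are optimal among zero-respecting servers for these workers. For non-convex problems measured in the Euclidean norm, our bounds give no improvement. We leave open whether a server that never clears can achieve the same rates, and what the optimal rate is when the workers may also be arbitrary.

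## A Appendix

### A.1 Toy Example

The mechanism is visible in a single round, where clearing plays no role. Let $K\ge5$ and $d=2K+1$, and let $I_1=\{2,\dots,K+1\}$ and $I_2=\{K+2,\dots,d\}$. Four equally weighted workers hold $F^q(w)=\frac12\|w-b^q\|_2^2$, where
$$
b^1=\frac8{\sqrt K}\mathbf 1_{I_1},\qquad b^2=\frac8{\sqrt K}\mathbf 1_{I_2},\qquad b^3=-b^1-b^2,\qquad b^4=4\cdot\mathbf 1_{\{1\}} .
$$
The minimizer is $w^*=\mathbf 1_{\{1\}}$. Start from $w_0=0$ with $\alpha=1$.

Worker 3 has enough bandwidth to cancel worker 1, but not worker 2 as well. Algorithm 1 therefore moves to
$$
w_1=w^*+\frac2{\sqrt K}\mathbf 1_{I_2},
$$
which doubles the distance to the minimizer. Each uncancelled entry has magnitude $2/\sqrt K<1$. A server that broadcasts only its largest entry withholds all of them and reaches $w_1=w^*$ exactly.
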